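# Slutsky conditions for subjective ordinal outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal reading of a life-satisfaction regression requires that treatments change how people feel and not how they use the response scale. With one answer per person and unrestricted heterogeneity, this cannot be tested. This paper asks what it implies when each person answers twice, with stable preferences but with reporting functions that vary freely across people and occasions. I show that the joint distribution of the two answers is cyclically monotone in the treatments, so that a matrix of its cross-derivatives is symmetric and positive semidefinite. The main result is a converse. Apart from a condition on the marginals, symmetry and positive definiteness suffice for smooth, positive response probabilities to be locally rationalizable, and convex preferences add no further restriction. Globally, the condition on the marginals and cyclic monotonicity imply every sign restriction that the model places on regression contrasts. Asymmetry of the matrix can reveal changes in scale use, while its determinant measures disagreement about marginal rates of substitution.

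## 1 Introduction

Ratings of life satisfaction, health or job quality are recorded on scales that each respondent interprets privately. Bond and Lang (2019) show that such ratings generally cannot rank groups by the mean of the underlying variable. Goff (2022) shows that they can still support causal inference. If treatments are independent of both preferences and reporting functions, regression derivatives are positively weighted averages of causal effects on the latent variable.

Randomization alone does not deliver this condition, because a treatment may alter the scale. A raise can change what a person means by "eight out of ten" (Fabian 2022). Existing checks rely on extra survey instruments or on homogeneity. Goff's own test assumes that everyone has the same marginal rates of substitution, so it can reject merely because tastes differ. Some such addition is unavoidable in a cross-section, where the model fits any data.

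This paper asks what the model implies when the only addition is a second answer from the same person. The model is

$$R_{it}=r(H_{it},V_{it}),\qquad H_{it}=h(X_{it},U_i),\qquad t=1,2, \tag{1}$$

where $R_{it}$ is the answer, $H_{it}$ is latent "happiness" and $X_{it}$ is a vector of treatments. Preferences $U_i$ and reporting types $V_{i1},V_{i2}$ have an arbitrary joint distribution. For response categories $r$ and $s$, define

$$F_{rs}(x,x')=P(R_{i1}\le r,\,R_{i2}\le s\mid X_{i1}=x,\,X_{i2}=x'),\qquad S_{rs}^{jk}(x)=\frac{\partial^2F_{rs}}{\partial x_j\,\partial x'_k}(x,x). \tag{2}$$

The matrix $S_{rs}$ plays the role that the Slutsky matrix plays in demand theory. The model forces it to be symmetric and positive semidefinite, however much respondents differ. My main result is the corresponding integrability theorem. From smooth data with symmetric, positive definite $S_{rs}$, I construct a population that reproduces the joint distribution of answers exactly on a neighborhood. If the answers rise with income, everyone in this population can have smooth, convex preferences that increase in income.

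The implications for practice are threefold. First, invariance of the scale is testable with arbitrary taste heterogeneity, in a two-wave panel or an experiment in which each subject rates two randomized profiles. Second, the inequalities behind the test exhaust the model's sign restrictions on regression contrasts. Third, the same matrix gives the variance of marginal rates of substitution among marginal respondents. Scale changes and taste differences, which the cross-sectional test confounds, thus show up in different features of $S_{rs}$.

*Outline of paper:* Section 2 presents the model and its necessary conditions. Section 3 treats continuous variation in $X$ and states the integrability theorem. Section 4 treats discrete variation. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Model

Answers lie in $\mathcal R=\{0,\dots,\bar R\}$, with $\bar R\ge1$. Treatments lie in a set $\mathcal X$ that is either finite or a compact box in $\mathbb R^J$ with nonempty interior. The pair $(X_{i1},X_{i2})$ has support $\mathcal X^2$. Everything may be read as conditional on control variables, which I suppress. Write $h_i(x)=h(x,U_i)$.

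### 2.1 Model assumptions

The assumptions are two-occasion versions of those in Goff (2022).

**Assumption MONO.** For each $v$, the function $r(\cdot,v)$ is nondecreasing and left-continuous.

**Assumption EXOG.** $(X_{i1},X_{i2})$ is independent of $(U_i,V_{i1},V_{i2})$.

Let $R_{it}(x)=r(h_i(x),V_{it})$ denote a potential answer. MONO is equivalent to the existence of thresholds $\tau_{it}(r)\in[-\infty,\infty]$, nondecreasing in $r$, such that $R_{it}(x)\le r$ exactly when $h_i(x)\le\tau_{it}(r)$ (Goff 2022, Lemma 1).

Neither stationarity nor serial independence is assumed. The type $V_{it}$ absorbs moods, time effects and any other shock that transforms happiness monotonically. What stays fixed is each person's ranking of the treatments.

Under EXOG the data reveal

$$p_{ab}(x,x')=P\big(R_{i1}(x)=a,\ R_{i2}(x')=b\big). \tag{3}$$

An *array* is any family $p(x,x')$ of probability distributions on $\mathcal R^2$. It is *rationalizable* on $B\subseteq\mathcal X$ if some population satisfying (1) and MONO generates it through (3) on $B\times B$. When $B$ is not mentioned, $B=\mathcal X$. For any array, $F_{rs}=\sum_{a\le r,\,b\le s}p_{ab}$, where $r$ and $s$ range over $0,\dots,\bar R-1$.

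### 2.2 Necessary conditions

A single answer can have any conditional distribution: take $U_i$ uniform and let $h(x,\cdot)$ be the quantile function of that distribution. Two answers are restricted.

**Theorem 1.** *A rationalizable array satisfies the following conditions.*

- *(MARG) $\sum_bp_{ab}(x,x')$ does not depend on $x'$, and $\sum_ap_{ab}(x,x')$ does not depend on $x$.*
- *(CM) For all $r,s$ and all $x^1,\dots,x^n\in\mathcal X$, with $x^{n+1}=x^1$,*

$$\sum_{k=1}^nF_{rs}(x^k,x^k)\ \ge\ \sum_{k=1}^nF_{rs}(x^k,x^{k+1}). \tag{4}$$

Condition CM is cyclic monotonicity. Holding fixed the treatments used on each occasion, two low answers are most likely when each person receives the same treatment twice. The reason is that the treatments producing a low first answer, and those producing a low second answer, are lower contour sets of the same function. One set therefore contains the other.

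## 3 What is testable from continuous variation in $X$

In this section $\mathcal X$ is a box and $p$ is *smooth*, meaning that it extends to a $C^\infty$ function on an open set. Smoothness at $x=x'$ is natural when answers contain transitory noise, as in a panel ordered probit.

### 3.1 A Slutsky matrix for subjective responses

Let $\gamma_{rs}(z)=\nabla_{x'}F_{rs}(z,z)$. Integrating along the segment from $x$ to $x'$, define

$$D_{rs}(x,x')=F_{rs}(x,x)-F_{rs}(x,x')+\int_x^{x'}\gamma_{rs}(z)\cdot dz. \tag{5}$$

**Proposition 1.** *A smooth array satisfies CM if and only if every $S_{rs}(x)$ is symmetric and every $D_{rs}$ is nonnegative. In that case every $S_{rs}(x)$ is positive semidefinite.*

*Example:* Let $x_1$ be own income and $x_2$ neighbors' income, as in Luttmer (2005). Suppose that income stretches the scale, in violation of (1), so that the thresholds are $\tau_{it}(r)+\kappa_rx_1$. Let the gradients $\nabla h_i$ be bounded, and let $(\tau_{i1}(r),\tau_{i2}(s))$ have a smooth, uniformly bounded density given $U_i$. Write $\rho_i$ for this density at $(h_i(x)-\kappa_rx_1,\ h_i(x)-\kappa_sx_1)$, and $e_j$ for the $j$th unit vector. Then

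$$S_{rs}=E\big[\rho_i\,(\nabla h_i-\kappa_re_1)(\nabla h_i-\kappa_se_1)^T\big],\qquad S^{12}_{rs}-S^{21}_{rs}=(\kappa_s-\kappa_r)\,E[\rho_i\,\partial_{x_2}h_i]. \tag{6}$$

Symmetry fails whenever income moves two thresholds by different amounts and neighbors' income has a nonzero $\rho_i$-weighted effect. Taste heterogeneity never makes it fail.

The example also shows a limit of any test. A common shift of all thresholds is just another function $h_i$, so it cannot be detected. A rejection may also reflect unstable preferences or a failure of EXOG.

*Remark:* If the two occasions are exchangeable, then $S_{sr}=S_{rs}^T$. The cross-derivative of $E[R_{i1}R_{i2}\mid x,x']$ at $x'=x$ equals $\sum_{r,s}S_{rs}$ and is then symmetric automatically. A test of symmetry should use pairs $r\ne s$ separately.

### 3.2 The conditions are locally sufficient

Fix an interior point $x^0$, and think of $x_1$ as income. Two further conditions concern the shape of preferences.

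**Assumption REG.** Each $h_i$ is twice continuously differentiable. Uniformly in $i$, its first and second derivatives are bounded and $\partial_{x_1}h_i$ is bounded below by a positive constant.

**Condition INC.** At $(x^0,x^0)$, for all $r,s,a,b$,

$$\partial_{x_1}\sum_{a'>r}p_{a'b}>0,\qquad \partial_{x_1'}\sum_{b'>s}p_{ab'}>0. \tag{7}$$

The weak version of (7) is necessary if everyone's happiness increases in income.

**Theorem 2.** *Let $p$ be a smooth array that satisfies MARG and has $p_{ab}(x^0,x^0)>0$ for all $a,b$. Suppose that every $S_{rs}$ is symmetric near $x^0$ and positive definite at $x^0$. Then $p$ is rationalizable on a neighborhood of $x^0$. If INC also holds, the population can be chosen so that REG holds and every $h_i$ is quasi-concave there.*

The matrices $S_{rs}$ describe the data only to second order along the diagonal $x=x'$. The theorem nevertheless matches every $p_{ab}$ on an open set, off the diagonal as well as on it. Under its conditions there is no further local restriction on higher derivatives, and none linking different pairs of thresholds. Diminishing marginal rates of substitution impose none either.

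*Intuition for Theorem 2:* Symmetry lets us write $F_{rs}$ as a function of $x$, plus a function of $x'$, minus $D_{rs}$. The first two terms can be supplied by people who vary only one of their answers. Positive definiteness makes $D_{rs}$ a positive mixture of terms $f(x)g(x')\,(m(x)-m(x'))^2$. Each such term is produced exactly by people whose two threshold indifference curves lie on opposite sides of a level curve of $m$. Those curves cannot cross, so they belong to a single preference ordering.

The restrictions on $S_{rs}$ disappear if treatments may affect reporting.

**Proposition 2.** *Suppose that reporting functions may depend on the current treatment, so that $R_{it}=r(H_{it},X_{it},V_{it})$. Then every smooth array that satisfies MARG and is positive at $(x^0,x^0)$ can be generated on a neighborhood of $x^0$.*

### 3.3 Marginal rates of substitution

The construction also shows how much local data reveal about tastes. Let $M_i=\nabla h_i(x^0)/\partial_{x_1}h_i(x^0)$. Its first entry is one, and the others are marginal rates of substitution against income. Fix $r,s$ and write $S=S_{rs}(x^0)$. The *doubly marginal* respondents are those for whom a small raise would move both answers across these thresholds:

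$$C_\epsilon=\big\{R_{i1}(x^0)\le r<R_{i1}(x^0+\epsilon e_1),\ \ R_{i2}(x^0)\le s<R_{i2}(x^0+\epsilon e_1)\big\}.$$

Call a probability distribution $G$ on $\{q\in\mathbb R^J:q_1=1\}$ *admissible* if:

- it has compact support;
- $\int qq^T\,dG=S/S^{11}$;
- no nonzero symmetric matrix $\Lambda$ has $q^T\Lambda q=0$ almost surely.

For $J=2$, the last condition says that $G$ has at least three support points.

**Theorem 3.** *(a) If $p$ is smooth, REG holds and $S^{11}>0$, then*

$$\lim_{\epsilon\downarrow0}E[M_iM_i^T\mid C_\epsilon]=S/S^{11}. \tag{8}$$

*(b) Suppose that all conditions of Theorem 2 hold, including INC. For any admissible $G$, the population in that theorem can be chosen so that the distribution of $M_i$ given $C_\epsilon$ converges weakly to $G$. The neighborhood may depend on $G$.*

Part (a) requires no density for happiness or for the thresholds. Part (b) says that the first two moments are all that is locally identified.

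**Corollary 1.** *Let $J=2$, and assume the conditions of Theorem 3(a). As $\epsilon\downarrow0$, the marginal rate of substitution among doubly marginal respondents has mean $S^{12}/S^{11}$ and variance $\det S/(S^{11})^2$. If $S^{12}\neq0$, the share whose rate has the sign of this mean has lower limit at least*

$$\frac{(S^{12})^2}{S^{11}S^{22}}.$$

*Under the conditions of Theorem 3(b), no larger bound holds for all local rationalizations.*

In the example of neighbors' income, a negative mean says that these respondents are hurt on average. The corollary bounds how many of them are hurt. It also makes a common marginal rate of substitution testable, since that hypothesis requires $\det S=0$.

## 4 What is testable from discrete variation in $X$

Now consider comparisons between treatment values that may be far apart. Here MARG and CM are not sufficient in general.

*Example:* Let answers be binary, let $\mathcal X=[0,3\pi/4]$, and let

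$$p_{ab}(x,x')=\tfrac14\big[1+0.8\,(-1)^{a+b}\cos(x-x')\big].$$

MARG holds, $S_{00}=0.2$, and $D_{00}=0.2\,[1-\cos(x-x')]$ is positive off the diagonal. With $Y_t(x)=(-1)^{R_{it}(x)}$, every individual satisfies the inequality of Clauser et al. (1969):

$$Y_1(0)\big[Y_2(\tfrac\pi4)-Y_2(\tfrac{3\pi}4)\big]+Y_1(\tfrac\pi2)\big[Y_2(\tfrac\pi4)+Y_2(\tfrac{3\pi}4)\big]\le2.$$

Under $p$, the left side would have mean $1.6\sqrt2>2$. So $p$ is not rationalizable.

This array fails because the answers respond too strongly to the treatments. The next theorem shows that strength is essentially the only obstacle. Let $p^0$ be a strictly positive distribution on $\mathcal R^2$ that does not depend on the treatments. The array $p^\lambda=(1-\lambda)p^0+\lambda p$ scales every treatment contrast in $p$ by $\lambda$.

**Theorem 4.** *Let $p$ be an array that satisfies MARG. If $p^\lambda$ is rationalizable for some $\lambda\in(0,1]$, then $p$ satisfies CM. Conversely, if $p$ satisfies CM, then $p^\lambda$ is rationalizable on all of $\mathcal X$ for every sufficiently small $\lambda>0$, in each of these cases:*

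*(a) $\mathcal X$ is finite;*

*(b) $\mathcal X$ is a box, $p$ is smooth, every $S_{rs}(x)$ is positive definite, and every $D_{rs}$ is positive off the diagonal.*

Call a linear functional of $p$ a *contrast* if it vanishes whenever $p$ does not depend on the treatments. Differences and derivatives of conditional means are contrasts. So are slope coefficients from regressing any function of the two answers on a constant and functions of the treatments. When $\mathcal X$ is a box, the next statement refers to smooth arrays.

**Corollary 2.** *If a contrast is nonnegative at every rationalizable array, then it is nonnegative at every array that satisfies MARG and CM.*

The corollary needs no strictness condition. Applied to a contrast and its negative, it also covers equality restrictions.

## 5 Conclusion

A second answer makes the general model of subjective response refutable. Its restrictions take a familiar form: cyclic monotonicity for discrete comparisons, and a symmetric, positive semidefinite matrix for continuous ones. They are complete for contrasts, and locally complete when the matrix is nonsingular and the response probabilities are positive. Researchers who randomize two treatments over two occasions can use them to check for changes in scale use without restricting how tastes vary across people.

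I have not characterized exact local rationalizability when $S_{rs}$ is singular, or the additional restrictions from three or more answers. The results concern population distributions, and inference on $S_{rs}$ is left for future work.

## References

Bamber, D. (1979). State-trace analysis: A method of testing simple theories of causation. *Journal of Mathematical Psychology* 19.

Benjamin, D., K. Cooper, O. Heffetz, M. Kimball and J. Zhou (2023). Adjusting for scale-use heterogeneity in self-reported well-being. NBER working paper.

Bhattacharya, D. (2021). The empirical content of binary choice models. *Econometrica* 89.

Bond, T. and K. Lang (2019). The sad truth about happiness scales. *Journal of Political Economy* 127.

Chambers, C., Y. Masatlioglu and C. Turansick (2024). Correlated choice. *Theoretical Economics* 19.

Chernozhukov, V., I. Fernández-Val and W. Newey (2019). Nonseparable multinomial choice models in cross-section and panel data. *Journal of Econometrics* 211.

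Clauser, J., M. Horne, A. Shimony and R. Holt (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23.

Dzhafarov, E. and J. Kujala (2012). Selectivity in probabilistic causality: Where psychology runs into quantum physics. *Journal of Mathematical Psychology* 56.

Fabian, M. (2022). Scale norming undermines the use of life satisfaction scale data for welfare analysis. *Journal of Happiness Studies* 23.

Goff, L. (2022). Identifying causal effects with subjective ordinal outcomes. arXiv:2212.14622, revised version.

Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. *Journal of Econometrics* 168.

Hurwicz, L. and H. Uzawa (1971). On the integrability of demand functions. In *Preferences, Utility, and Demand*.

Kaiser, C. (2022). Using memories to assess the intrapersonal comparability of wellbeing reports. *Journal of Economic Behavior and Organization* 193.

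Kaiser, C. and A. Lepinteur (2025). Measuring the unmeasurable? Systematic evidence on scale transformations in subjective survey data. arXiv:2507.16440.

King, G., C. Murray, J. Salomon and A. Tandon (2004). Enhancing the validity and cross-cultural comparability of measurement in survey research. *American Political Science Review* 98.

Lorentz, G. (1953). An inequality for rearrangements. *American Mathematical Monthly* 60.

Luttmer, E. (2005). Neighbors as negatives: Relative earnings and well-being. *Quarterly Journal of Economics* 120.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics* 17.

Shi, X., M. Shum and W. Song (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica* 86.

## Appendix A: Relationship to existing models

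**Subjective outcomes.** The closest result is the test of reporting-function invariance in Goff (2022, Appendix D.5). It assumes that $h$ depends on $x$ through a common index, and checks whether ratios of regression derivatives agree across thresholds. Other approaches use vignettes (King et al. 2004), recalled satisfaction (Kaiser 2022) or calibration questions (Benjamin et al. 2023). Kaiser and Lepinteur (2025) study sensitivity to relabeling the categories. To my knowledge, the testable content of (1) under unrestricted heterogeneity has not been characterized before.

**Discrete choice.** Hoderlein and White (2012) and Chernozhukov, Fernández-Val and Newey (2019) differentiate along the diagonal of a panel to remove endogeneity, using each period's outcome separately. I maintain exogeneity and use the joint distribution. The latter paper also recovers second moments of linear random coefficients from derivatives at the origin, given an independent additive error. Theorem 3(a) is a nonparametric relative of that result. Bhattacharya (2021) characterizes rationalizable binary choice probabilities in a cross-section. Shi, Shum and Song (2018) use cyclic monotonicity of choice probabilities in utility indices, whereas (4) concerns the dependence between two answers.

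**Borrowed ideas.** Theorem 2 is modeled on the integrability theorem for demand (Hurwicz and Uzawa 1971), though the proof is different. That two measures of one latent variable must order conditions alike is the basis of state-trace analysis (Bamber 1979). Inequality (4) averages a case of the rearrangement inequality (Lorentz 1953). Conditions like MARG, and their insufficiency through Bell inequalities, appear in Dzhafarov and Kujala (2012) and Chambers, Masatlioglu and Turansick (2024). The proof of Theorem 4 uses the potential construction of Rockafellar (1966) and the decomposition of a metric into squares from Nash (1954).

## Appendix B: Proofs

Subscripts $r,s$ are dropped where they are fixed. A function of $(x,x')$ is *separable* if it is a function of $x$ plus a function of $x'$.

### B.1 Proof of Theorem 1

MARG follows from (3). For CM, fix a respondent and let $K_1=\{k:h_i(x^k)\le\tau_{i1}(r)\}$ and $K_2=\{k:h_i(x^k)\le\tau_{i2}(s)\}$, with indices taken modulo $n$. These sets are nested, so

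$$|K_1\cap K_2|=\min(|K_1|,|K_2|)\ \ge\ |\{k:k\in K_1,\ k+1\in K_2\}|.$$

Taking expectations gives (4). ∎

### B.2 Proof of Proposition 1

We have $\partial_{z_j}\gamma_k(z)=S^{jk}(z)+\partial_{x'_j}\partial_{x'_k}F(z,z)$. Since the box is convex, $S$ is symmetric throughout it if and only if $\gamma=\nabla\Gamma$ for some function $\Gamma$. In that case

$$D(x,x')=F(x,x)-F(x,x')+\Gamma(x')-\Gamma(x),$$

so $F+D$ is separable. At $x'=x$ we have $D=0$, $\nabla_{x'}D=0$ and $\nabla^2_{x'}D=S(x)$. Taylor's formula gives

$$D(x,x')=(x'-x)^TA(x,x')(x'-x),\qquad A(x,x')=\int_0^1(1-u)\,\nabla^2_{x'}D\big(x,x+u(x'-x)\big)\,du. \tag{9}$$

Here $A$ is smooth and symmetric, and $A(x,x)=S(x)/2$. Also, the left side of (4) minus the right side equals $\sum_kD(x^k,x^{k+1})$. Thus symmetry and $D\ge0$ imply CM.

Conversely, assume CM. Applying it to ever finer subdivisions of a closed polygon gives $\oint\gamma\cdot dz\le0$. Reversing the orientation gives equality, so $\gamma$ is a gradient and $S$ is symmetric.

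Now apply CM to the cycle that jumps from $x$ to $x'$ and returns in $n$ equal steps. By (9), $D(x,x')+O(1/n)\ge0$, so $D\ge0$. By (9) again, $S$ is positive semidefinite in the interior, and hence everywhere. ∎

### B.3 Three lemmas

A *group* is a finite measure on respondents, where a respondent is a function $h$ together with thresholds for both occasions. The group's *table* gives the mass that answers $(a,b)$ at each $(x,x')$.

In an *$(r,s)$-group*, the first answer is always $r$ ("low") or $r+1$, and the second is always $s$ ("low") or $s+1$. Each member then needs one threshold per occasion, written $\tau_1$ and $\tau_2$. The other thresholds lie outside the range of $h$. Such a group *matches* $F_{rs}$ if its mass with two low answers differs from $F_{rs}$ by a separable function.

**Lemma 1.** *Let $c$ be smooth and strictly positive on $B\times B$, where $B$ is a compact box. Then*

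$$c(x,x')=\int f(x)g(x')\,d\omega(f,g)$$

*for a finite measure $\omega$ on pairs of smooth functions. These functions are uniformly bounded below by a positive constant, and their derivatives of order at most two are uniformly bounded.*

*Proof.* Extend $c$ to a smooth, strictly positive periodic function, and rescale so that the periods are $2\pi$. Let $2\kappa=\min c$. Let $k_u$ be the periodic heat kernel at time $u>0$, which is smooth and strictly positive. The function

$$c_u(x,x')=\iint\big(c(z,z')-\kappa\big)\,k_u(x-z)\,k_u(x'-z')\,dz\,dz'$$

has the required form. It remains to represent $c-c_u$.

Let $(\phi_l)$ list the real Fourier basis, normalized as $\cos(n\cdot x)/(1+|n|^2)$ and $\sin(n\cdot x)/(1+|n|^2)$. The derivatives of each $\phi_l$ of order at most two are bounded by one. Expand

$$c-\kappa-c_u=\sum_{l,l'}d_{ll'}\,\phi_l(x)\phi_{l'}(x').$$

Each $d_{ll'}$ is the corresponding coefficient of $c-\kappa$ multiplied by $1-e^{-u(|n|^2+|n'|^2)}$. The coefficients of $c-\kappa$ are absolutely summable by smoothness, so $\sum|d_{ll'}|\to0$ as $u\to0$. Fix $u$ with $4\sum|d_{ll'}|\le\kappa$. For any number $d$,

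$$4|d|+d\,\phi_l(x)\phi_{l'}(x')=\frac{|d|}2\sum_{\sigma=\pm1}\big(2+\sigma\,\mathrm{sgn}(d)\,\phi_l(x)\big)\big(2+\sigma\phi_{l'}(x')\big).$$

Sum this identity with $d=d_{ll'}$, and add the nonnegative constant $\kappa-4\sum|d_{ll'}|$ using $f=g=1$. The result represents $c-c_u$. ∎

**Lemma 2.** *Let $m,f,g$ be smooth on $B$, with $f,g>0$. Choose $L,N>0$ such that $|m|\le L/2$ and $N\ge\sqrt{2L}\max(f,g)$ on $B$. There is an $(r,s)$-group of mass $4LN^2$ whose mass with two low answers is*

$$T^f_-(x)+T^g_-(x')-\frac\pi8f(x)g(x')\big(m(x)-m(x')\big)^2,\qquad T^f_\pm=\tfrac23Nf\,(L\pm m)^{3/2}. \tag{10}$$

*The mass with a low first answer is $2LN^2+T^f_-(x)-T^f_+(x)$. The mass with a low second answer is $2LN^2+T^g_-(x')-T^g_+(x')$.*

*Proof.* Index members by $\sigma=\pm1$ with counting measure, and by $(\theta,\xi,\eta)\in[-L,L]\times(0,N)^2$ with Lebesgue measure. Set

$$w=\frac{\xi^2f^{-2}+\eta^2g^{-2}}{\xi^2+\eta^2},\qquad h=\frac{m-\theta+\sigma\xi^2f^{-2}}{w},\qquad\tau_1=0,\qquad\tau_2=\sigma(\xi^2+\eta^2). \tag{11}$$

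The first answer is low when $m(x)-\theta\le-\sigma\xi^2f(x)^{-2}$. The second is low when $m(x')-\theta\le\sigma\eta^2g(x')^{-2}$. Given $(\sigma,\theta)$, the first event involves only $\xi$ and the second only $\eta$. Writing $m=m(x)$ and $m'=m(x')$, their Lebesgue measures are:

| | First answer low | Second answer low |
|---|---|---|
| $\sigma=1$ | $f(x)\sqrt{(\theta-m)_+}$ | $N-g(x')\sqrt{(m'-\theta)_+}$ |
| $\sigma=-1$ | $N-f(x)\sqrt{(m-\theta)_+}$ | $g(x')\sqrt{(\theta-m')_+}$ |

Multiply within each row, add the rows, and integrate over $\theta$. The formula for the area of a semicircle gives

$$\int\sqrt{(\theta-m)_+(m'-\theta)_+}\,d\theta=\frac\pi8(m'-m)_+^2.$$

The second row gives the same term with $m$ and $m'$ exchanged, and (10) follows. The two marginal masses follow by integrating $N$ times each column sum. ∎

Lemma 2 will be used as follows. Suppose that $F_{rs}+D_{rs}$ is separable and that

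$$D_{rs}(x,x')=\int f(x)g(x')\big(m(x)-m(x')\big)^2\,d\omega(m,f,g) \tag{12}$$

for a finite measure $\omega$ on uniformly bounded functions as in the lemma. Pooling the groups of Lemma 2 with weights $(8/\pi)\,\omega$ then gives an $(r,s)$-group that matches $F_{rs}$.

**Lemma 3.** *Let $p$ satisfy MARG on $B\times B$, where $B\subseteq\mathcal X$ contains $x^0$. Suppose that each $F_{rs}$ is matched by an $(r,s)$-group. Let $p^*$ be the combined table of these groups, and put*

$$\tilde p=p-p^*,\qquad Q_{rb}(x)=\sum_{a>r}\tilde p_{ab}(x,x^0),\qquad Q'_{as}(x')=\sum_{b>s}\tilde p_{ab}(x^0,x').$$

*One can add respondents, each with one constant answer, so that the resulting table differs from $p$ by a constant table. The added mass is the sum of the oscillations $\sup Q-\inf Q$ of these functions.*

*Proof.* In an $(r,s)$-group, the event $R_1\le r'$ does not depend on the treatments unless $r'=r$. The same holds for $R_2\le s'$ unless $s'=s$. The group's contribution to the cumulative sum at $(r',s')\ne(r,s)$ is therefore separable. Hence the cumulative sums of $\tilde p$ are separable for $r',s'<\bar R$. They are also separable when $r'=\bar R$ or $s'=\bar R$, since $p$ and $p^*$ satisfy MARG. Differencing shows that $\tilde p$ is separable:

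$$\tilde p_{ab}(x,x')=\tilde p_{ab}(x,x^0)+\tilde p_{ab}(x^0,x')-\tilde p_{ab}(x^0,x^0).$$

For each $(r,b)$, add respondents whose second answer is always $b$ and whose first is $r$ or $r+1$. Give them $h=Q_{rb}$, and spread their first threshold over $[\inf Q_{rb},\sup Q_{rb}]$ with Lebesgue measure. Up to constants, this adds $Q_{rb}(x)$ to cell $(r+1,b)$ and $-Q_{rb}(x)$ to cell $(r,b)$.

Extend the definition of $Q_{rb}$ to $r=-1$ and $r=\bar R$. Then $Q_{-1,b}$ is constant by MARG, and $Q_{\bar R,b}=0$. So cell $(a,b)$ receives $Q_{a-1,b}(x)-Q_{ab}(x)=\tilde p_{ab}(x,x^0)$, up to a constant. Treat the $Q'_{as}$ in the same way, with the occasions exchanged. ∎

If $Q_{rb}=\sum_j\psi_j$, the proof also works with one added group for each $\psi_j$, having $h=\psi_j$ and mass equal to the oscillation of $\psi_j$.

### B.4 Proof of Theorem 2

Take $x^0=0$ and $B_\delta=[-\delta,\delta]^J$. Work within a box on which every $S_{rs}$ is symmetric, so that (9) holds and $F_{rs}+D_{rs}$ is separable.

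**Step 1: decomposing $D$.** Fix $r,s$ and a distribution $G$ that is admissible for $S=S_{rs}(0)$. One exists: the covariance matrix that $S/S^{11}$ prescribes for $(q_2,\dots,q_J)$ is positive definite, so the uniform distribution on a suitable solid ellipsoid will do. For $J=1$, take the point mass at one.

Let $m_q(x)=q\cdot x-|x|^2/2$ and $\bar x=(x+x')/2$. Then $m_q(x')-m_q(x)=(q-\bar x)\cdot(x'-x)$. Define a linear map on symmetric matrices by

$$\mathcal L_{\bar x}\Lambda=\int(q^T\Lambda q)\,(q-\bar x)(q-\bar x)^T\,dG(q).$$

For $\Lambda\neq0$ we have $\mathrm{tr}(\Lambda\,\mathcal L_0\Lambda)=\int(q^T\Lambda q)^2dG>0$. Hence $\mathcal L_{\bar x}$ is invertible for $\bar x$ near zero. Put $\Lambda(x,x')=\mathcal L_{\bar x}^{-1}A(x,x')$ and $c_q(x,x')=q^T\Lambda(x,x')q$. By (9),

$$D(x,x')=\int c_q(x,x')\big(m_q(x)-m_q(x')\big)^2\,dG(q). \tag{13}$$

Because $q_1=1$, we have $\mathcal L_0(e_1e_1^T)=S/S^{11}$. So $\Lambda(0,0)=\tfrac12S^{11}e_1e_1^T$, and $c_q(0,0)=S^{11}/2$ for every $q$.

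On the support of $G$, the matrices $qq^T$ lie in a fixed cube of symmetric matrices with $(1,1)$ entry equal to one. Thus $c_q$ is a convex combination, with weights continuous in $q$, of the finitely many functions $\mathrm{tr}(\Lambda(x,x')P)$, where $P$ is a vertex of the cube. Each of these equals $S^{11}/2$ at the origin, so all are positive on some $B_{\delta_0}\times B_{\delta_0}$.

Apply Lemma 1 to each of them. This turns (13) into (12), with $m=m_q$. The measure $\omega$ and the bounds on $f,g$ are now fixed, and they serve for every $\delta\le\delta_0$.

**Step 2: rationalizing $p$.** On $B_\delta$, use Lemma 2 with $L$ a fixed multiple of $\delta$ and $N$ a fixed multiple of $\sqrt\delta$. This gives matching groups for all $r,s$, with total mass $O(\delta^2)$.

Since $L\pm m_q\in[L/2,3L/2]$, the derivatives of the functions $T_\pm$ of order $k\le2$ are uniformly $O(\delta^{2-k})$. The same is true of $D_{rs}$, by (9). The combined table $p^*$ is therefore twice continuously differentiable, with derivatives of order $k\le2$ that are $O(\delta^{2-k})$.

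Lemma 3 then adds mass $O(\delta)$. What remains of $p$ is a constant table equal to $p(0,0)+O(\delta)$, which is positive for small $\delta$. Supply it with respondents who give constant answers and have $h(x)=x_1$. The pooled population has table $p$, and hence total mass one. This proves the first claim.

**Step 3: preferences in the matching groups.** The function $w$ in (11) is a convex combination of $f^{-2}$ and $g^{-2}$ with weights that do not depend on $x$. It is therefore bounded away from zero and has bounded derivatives up to order two, uniformly over members. Since $m_q$, $\theta$ and $\xi^2$ are $O(\delta)$, so is $h$. The first and second derivatives of $h$ are uniformly bounded, and

$$w\nabla h=q-x+\sigma\xi^2\nabla(f^{-2})-h\nabla w=q+O(\delta). \tag{14}$$

As $q_1=1$, REG holds for small $\delta$.

For $y$ in the range of $h$, the set $\{h\ge y\}$ equals $\{m_q+\sigma\xi^2f^{-2}-yw\ge\theta\}$. The function on the left of this inequality has Hessian $-I+O(\delta)$. It is concave for small $\delta$, so $h$ is quasi-concave.

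**Step 4: preferences in the added groups.** Assume INC, and let $Q$ be one of the functions in Lemma 3. By Step 2, there is $\kappa>0$ such that $\partial_{x_1}Q\ge2\kappa$ on $B_\delta$ for all small $\delta$. The Hessian of $Q$ is bounded uniformly in $\delta$. Put $\ell_1=x_1$ and $\ell_j=x_1+x_j$ for $j\ge2$, and define

$$\psi_j=\kappa\ell_j/J+K\ell_j^2\quad(j=1,\dots,J),\qquad\psi_0=Q-\sum_{j=1}^J\psi_j.$$

The form $\sum_j\ell_j^2$ is positive definite, so a large $K$ that does not depend on $\delta$ makes $\psi_0$ concave.

Now take $\delta$ small. For $j\ge1$, the function $\psi_j$ is increasing in the linear form $\ell_j$, so it is quasi-concave, and $\partial_{x_1}\psi_j=\kappa/J+O(\delta)$. Also $\partial_{x_1}\psi_0\ge\kappa-O(\delta)$. Every $\psi_j$ thus satisfies REG and has oscillation $O(\delta)$. Using them in place of $Q$, as noted after Lemma 3, proves the second claim. ∎

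### B.5 Proof of Proposition 2

Take $x^0=0$. Any pair of potential-answer functions is now allowed, and the proof of Lemma 3 applies unchanged to groups of such respondents.

By Lemma 1, $1+F_{rs}=\int f(x)g(x')\,d\omega$. For a suitable constant $C$, the functions $\tilde f=f-f(0)+C\delta$ and $\tilde g=g-g(0)+C\delta$ take values in $[0,2C\delta]$ on $B_\delta$. Draw $(f,g)$ from $\omega$, and $(\xi,\eta)$ from Lebesgue measure on $[0,2C\delta]^2$. Let the first answer be low when $\xi\le\tilde f(x)$, and the second when $\eta\le\tilde g(x')$.

This $(r,s)$-group matches $F_{rs}$ and has mass $O(\delta^2)$. Lemma 3 adds mass $O(\delta)$, and the remaining constant table is positive for small $\delta$. ∎

### B.6 Proof of Theorem 3 and Corollary 1

**Part (a).** Take $x^0=0$. For $\alpha\in\mathbb R^J$, let $I_1(\alpha)$ and $I_2(\alpha)$ indicate $R_{i1}(\epsilon\alpha)\le r$ and $R_{i2}(\epsilon\alpha)\le s$. Smoothness of $F$ gives

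$$\epsilon^{-2}E\big[(I_1(\alpha)-I_1(\alpha'))(I_2(\beta)-I_2(\beta'))\big]\to(\alpha'-\alpha)^TS(\beta'-\beta). \tag{15}$$

Let $Z_1=(\tau_{i1}(r)-h_i(0))/(\epsilon\,\partial_{x_1}h_i(0))$, and define $Z_2$ in the same way from $\tau_{i2}(s)$. By REG, $I_t(\alpha)=1$ exactly when $Z_t\ge\alpha\cdot M_i+O(\epsilon)$, with an error that is uniform in $i$. Let $\nu_\epsilon$ be $\epsilon^{-2}$ times the distribution of $(Z_1,Z_2,M_i)$, restricted to finite $Z_1,Z_2$. Denote its coordinates by $(z_1,z_2,q)$. The coordinate $q$ is bounded.

Apply (15) to the vectors $\alpha+y_1e_1$, $\alpha+y_1'e_1$, $\beta+y_2e_1$ and $\beta+y_2'e_1$, where $y_t<y_t'$. The $O(\epsilon)$ errors can be removed by comparison with slightly larger and smaller intervals. This gives

$$\nu_\epsilon\big\{z_1-\alpha\cdot q\in[y_1,y_1'],\ z_2-\beta\cdot q\in[y_2,y_2']\big\}\to S^{11}(y_1'-y_1)(y_2'-y_2).$$

The measures $\nu_\epsilon$ are thus locally bounded, and every sequence $\epsilon\downarrow0$ has a subsequence with a vague limit $\nu$. For all smooth, compactly supported $\varphi$ and all $\alpha,\beta$,

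$$\int\varphi(z_1-\alpha\cdot q,\ z_2-\beta\cdot q)\,d\nu=S^{11}\int\varphi(z)\,dz. \tag{16}$$

The case $\alpha=\beta=0$ lets us write $\nu=S^{11}\,dz\,G_z(dq)$ for probability measures $G_z$.

I claim that $G_z$ does not depend on $z$. Fix a vector $v$ and an integer $k\ge1$, and let $\zeta(z)=\int(v\cdot q)^k\,dG_z$. In (16), put $(\alpha,\beta)=(uv,0)$ and differentiate $k$ times at $u=0$. This shows that $\partial_{z_1}^k\zeta=0$ as a distribution. The choice $(0,uv)$ gives $\partial^k_{z_2}\zeta=0$.

All derivatives of $\zeta$ of order $2k-1$ therefore vanish, so $\zeta$ is almost everywhere a polynomial. It is bounded, so it is constant. Countably many such moments determine a compactly supported distribution. Hence $\nu=S^{11}\,dz\,G(dq)$ for a single $G$.

The sets $\{z_t=\alpha\cdot q\}$ are now $\nu$-null, so the $O(\epsilon)$ errors do not affect the limit in (15). Using the pairs $(0,\alpha)$ and $(0,\beta)$ there gives

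$$\alpha^TS\beta=\int\big(1_{z_1\ge0}-1_{z_1\ge\alpha\cdot q}\big)\big(1_{z_2\ge0}-1_{z_2\ge\beta\cdot q}\big)\,d\nu=S^{11}\int(\alpha\cdot q)(\beta\cdot q)\,dG.$$

The event $C_\epsilon$ says that $0\le Z_t<1+O(\epsilon)$ for both $t$. So the distribution of $M_i$ given $C_\epsilon$ converges to $G$ along the subsequence. Every such limit has second moment matrix $S/S^{11}$, which proves (8).

**Part (b).** Use the given $G$ in Step 1 of B.4. Only members of the $(r,s)$-group can belong to $C_\epsilon$. Among those with label $q$, the mass of $C_\epsilon$ is a double difference of the mass with two low answers. By (10) and (13), its density with respect to $G$ is

$$\big[c_q(0,\epsilon e_1)+c_q(\epsilon e_1,0)\big]\,(\epsilon-\epsilon^2/2)^2=S^{11}\epsilon^2(1+o(1)),$$

uniformly in $q$. The distribution of the label given $C_\epsilon$ therefore converges to $G$.

On $C_\epsilon$, both thresholds $0$ and $\sigma(\xi^2+\eta^2)$ lie between $h(0)$ and $h(\epsilon e_1)$. Hence $h(0)$ and $\xi^2$ are $O(\epsilon)$. The first equality in (14) then gives $M_i=q+O(\epsilon)$.

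**Corollary 1.** The mean $\mu$ and variance $\varsigma^2$ follow from (8). Suppose that $\mu>0$, the other case being symmetric. For any random variable $Y$ with positive mean, the Cauchy–Schwarz inequality gives $(EY)^2\le E[Y^2]\,P(Y>0)$. This yields the bound $\mu^2/(\mu^2+\varsigma^2)$, which is the stated ratio.

For sharpness, take the two-point distribution with these moments and lower point $-u<0$. Its upper point has probability $(\mu+u)^2/((\mu+u)^2+\varsigma^2)$, which tends to the bound as $u\downarrow0$. Spread each atom slightly, and restore the two moments by an affine map. The result is admissible and gives the same probability to positive values, so part (b) applies. ∎

### B.7 Proof of Theorem 4 and Corollary 2

Passing from $p$ to $p^\lambda$ multiplies the difference between the two sides of (4) by $\lambda$. Necessity thus follows from Theorem 1.

For sufficiency, it is enough to match each $F_{rs}$ on all of $\mathcal X$. Lemma 3 then gives a group with table $p-c$ for a constant table $c$, and

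$$p^\lambda=\lambda(p-c)+\big[(1-\lambda)p^0+\lambda c\big].$$

For small $\lambda$ the bracket is positive, and respondents with constant answers supply it.

**Case (a).** Fix $x^0\in\mathcal X$. Let $\Gamma(x)$ be the supremum of $\sum_k[F(x^k,x^{k+1})-F(x^k,x^k)]$ over finite chains from $x^0$ to $x$. By CM, deleting a cycle from a chain does not lower the sum, so $\Gamma$ is finite. Extending a chain by one step shows that

$$D(x,x'):=F(x,x)-F(x,x')+\Gamma(x')-\Gamma(x)\ge0.$$

For each pair $z\ne z'$, take a mass $D(z,z')$ of respondents with $h=1_{\{z'\}}-1_{\{z\}}$, $\tau_1=-1$ and $\tau_2=0$. The mass with two low answers at $(x,x')$ is $\sum_{z'}D(x,z')-D(x,x')$. This group matches $F$.

**Case (b).** By Proposition 1, $S$ is symmetric, so (9) holds. The matrix $A$ is positive definite near the diagonal. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals one near the diagonal and is supported where $A$ is positive definite. Then

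$$\tilde A=\chi A+(1-\chi)\,\frac{D}{|x-x'|^2}\,I$$

is smooth and positive definite on $\mathcal X^2$, and $D=(x'-x)^T\tilde A(x'-x)$.

Every positive definite matrix $P$ is the sum of a basis of the symmetric matrices whose elements have the form $qq^T$. To obtain one, apply a suitable invertible linear map to the vectors $e_j$ and $e_j+e_k$, $j<k$. The coordinates in that basis are positive near $P$. By compactness and a partition of unity, there are finitely many vectors $q_k$ and smooth functions $a_k\ge0$ such that $P=\sum_ka_k(P)\,q_kq_k^T$ for all $P$ near the range of $\tilde A$.

Apply this identity to $\tilde A-\epsilon\sum_kq_kq_k^T$ for a small $\epsilon>0$. It gives

$$D(x,x')=\sum_kc_k(x,x')\,(q_k\cdot x-q_k\cdot x')^2$$

with smooth coefficients $c_k\ge\epsilon$. Lemma 1 puts this in the form (12), and Lemma 2 supplies the matching group.

**Corollary 2.** Let $\Psi$ be the contrast, and let $p$ satisfy MARG and CM. Since $\Psi(p^\lambda)=\lambda\Psi(p)$, we have $\Psi(p)\ge0$ whenever case (a) or (b) applies.

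For a general smooth $p$, define a table $d$ by $d_{00}=d_{\bar R\bar R}=x\cdot x'$ and $d_{0\bar R}=d_{\bar R0}=-x\cdot x'$, with all other entries zero. It has zero marginals, $S_{rs}=I$ and $D_{rs}=|x-x'|^2/2$. For small $\kappa>0$, $\hat p=p^0+\kappa d$ is an array. By Proposition 1, the array $(1-\epsilon)p+\epsilon\hat p$ falls under case (b) for every $\epsilon\in(0,1)$. Therefore $(1-\epsilon)\Psi(p)+\epsilon\Psi(\hat p)\ge0$. Letting $\epsilon\downarrow0$ gives $\Psi(p)\ge0$. ∎
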